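# Stabilizing Performative Feedback Loops without a Coordinator

Claude

*Autonomous unpublished manuscript*

**Abstract.** A single learner with $d$ parameters can find an $\varepsilon$-performatively stable mixture in about $d\log(1/\varepsilon)$ deployments, however its predictions affect the data. Farina and Perdomo, who proved this, ask whether their method extends to several learners and to stateful environments. We show that the answer depends on coordination. Learners who pool their data keep the logarithmic rate. If each of $n$ learners sees only its own data, the optimal number of deployment rounds is
$$\min\{(d+1)^n,\ 1/\varepsilon\},$$
up to factors polynomial in $n$, $d$ and $\log(1/\varepsilon)$. The lower bound holds even if an analyst assembles the mixture afterwards from everyone's data. The upper bound improves the dependence on accuracy from the $1/\varepsilon^2$ of no-regret learning to nearly $1/\varepsilon$, and can do so with polylogarithmically many model changes. In stateful environments even this gain disappears: three learners of dimension $O(\log(1/\varepsilon))$ need $\Omega(1/\varepsilon^2)$ rounds.

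## 1 Introduction

People rarely respond to one predictor at a time. A borrower adapts to the scoring rules of several lenders, and a driver to the forecasts of several navigation services. Each institution's data is therefore shaped by models it cannot inspect.

Performative prediction [PZMH20] calls a model *stable* if it is optimal for the data it induces. Stable models may not exist, but for convex losses approximately stable *mixtures* do. No-regret learning finds one in $O(1/\varepsilon^2)$ rounds, even with several learners or a history-dependent population [FP26a]. For one learner, Farina and Perdomo [FP26b] reduce this to $O(d\log(d/\varepsilon))$ with a cutting-plane method. They leave the multiplayer and stateful cases open.

The two methods use information differently. Every learner can run a no-regret algorithm alone. A joint cutting-plane method chooses each learner's next model from the gradients of all of them. This raises the following question:

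> *How many rounds of deployments does it take to stabilize a shared feedback loop when each learner sees only its own data?*

We answer it up to polynomial factors in $n$, $d$ and $\log(1/\varepsilon)$.

### 1.1 Our Contributions

There are $n\ge2$ learners, each choosing a model in the Euclidean unit ball $\Theta\subset\mathbb R^d$. When the *profile* $\theta=(\theta_1,\dots,\theta_n)$ is deployed, learner $i$ draws samples from $\mathcal D_i(\theta)$. The maps $\mathcal D_i$ are unknown and arbitrary. The losses $\ell_i(z;\cdot)$ are convex and differentiable, with gradients of norm at most 1. We write
$$g_i(\theta)=\mathbb E_{z\sim\mathcal D_i(\theta)}\nabla\ell_i(z;\theta_i),$$
and take $\varepsilon\in(0,1/2]$ throughout.

**Definition 1 (Multiplayer stability).** A distribution $\mu$ over profiles is *$\varepsilon$-stable* if, for every learner $i$ and every $u\in\Theta$,
$$\mathbb E_{\theta\sim\mu}\,\mathbb E_{z\sim\mathcal D_i(\theta)}\big[\ell_i(z;\theta_i)-\ell_i(z;u)\big]\le\varepsilon .$$

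The maximum of the left side over $u$ is the *gap* of learner $i$. By convexity, stability follows from
$$\mathbb E_{\theta\sim\mu}\langle g_i(\theta),\theta_i-u\rangle\le\varepsilon\qquad\text{for all } i \text{ and } u, \tag{1}$$
and the two conditions coincide for affine losses.

**Definition 2 (Uncoordinated protocols).** In each *round*, every learner deploys one model and draws any number of samples. Its choice may depend on the round number, its own past data, and a random seed shared by all learners. After the last round, an *analyst* sees everything and outputs any mixture. Let $T^\star(n,d,\varepsilon)$ be the least number of rounds in which some such protocol outputs an $\varepsilon$-stable mixture with probability at least $9/10$ on every instance.

A round is an opportunity to release a model, and it counts even if the old model is kept. We track actual model changes separately.

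With a coordinator, $O(nd\log(nd/\varepsilon))$ rounds suffice (Section 2.1). Our first result determines the cost of removing the coordinator.

**Theorem (Informal).**
$$\tfrac15\min\{(d+1)^{n-1},1/\varepsilon\}\ \le\ T^\star(n,d,\varepsilon)\ \le\ \mathrm{poly}(n,d,\log(1/\varepsilon))\cdot\min\{(d+1)^{n},1/\varepsilon\}.$$
*For $d\ge2$ and sufficiently small $\varepsilon$, moreover, $T^\star=\Omega(d^n\log(1/\varepsilon))$.*

For about $\log_2(1/\varepsilon)$ learners with one parameter each, the cost thus rises from $O(\log^2(1/\varepsilon))$ rounds to $\widetilde\Theta(1/\varepsilon)$. Already for two learners, the dependence on $d$ is at least quadratic.

Part of the single-learner guarantee does survive. Our $\widetilde O(1/\varepsilon)$-round protocol changes each model only $\mathrm{poly}(n,d,\log(1/\varepsilon))$ times.

Our protocols rely on an old profile reproducing its old distribution. The second result shows that they must.

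**Theorem (Informal).** *In stateful environments, three uncoordinated learners need $\Omega(\min\{e^{d/200},1/\varepsilon^2\})$ rounds, even if the analyst may reweight their history arbitrarily.*

The table summarizes the round complexity when $n$ and $d$ are sufficiently large multiples of $\log(1/\varepsilon)$.

| | With a coordinator | Without a coordinator |
|---|---|---|
| Fixed distribution maps | $\mathrm{polylog}(1/\varepsilon)$ | $\widetilde\Theta(1/\varepsilon)$ |
| Stateful environments | $\mathrm{polylog}(1/\varepsilon)$ | $\Theta(1/\varepsilon^2)$ |

### 1.2 Problem Background and Overview of Our Techniques

**Technical Background.** The algorithm of [FP26b] treats each observed gradient as a cut. Once the remaining region is small, minimax duality gives weights on the deployed models that satisfy (1). With several learners, a single set of weights has to serve everyone, so the right models must have been deployed *at the same time*.

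**Our Techniques.** The lower bound turns this requirement into a combination lock. Each learner has $d+1$ kinds of models, and stability forces it to use all of them. One kind is secret and activates the next learner. A learner never observes this effect, so it cannot discover its own secret. Every stable mixture activates the last learner with noticeable probability, but each round does so with probability only $(d+1)^{-(n-1)}$.

For the upper bound, we use performativity to carry messages. If changing $j$'s model changes $i$'s data, then replaying the two profiles sends a bit from $j$ to $i$. Learners who can reach one another form a team and run the cutting-plane method together. Teams take turns, and a later team can spoil an earlier team's work only by revealing a new channel.

The teams must also combine their mixtures. Independent mixing costs $(d+1)^n$ combinations. Alternatively, they can lay their mixtures along a common clock with $O(nd/\varepsilon)$ ticks. Linear programming then shows that each learner needs to add only $d+1$ switching times.

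In the stateful lower bound, each learner sees a weak signal in Gaussian noise. The three noise terms are coupled so that their contributions to the total gap cancel in every round. No reweighting can then exploit them.

### 1.3 Further Related Work and Discussion

**Multiplayer Performative Prediction.** The setting originates in [NFDFR23, PY23], and the stateful model in [BHK22]. For arbitrary maps, the best earlier uncoordinated guarantee we know is the no-regret bound of [FP26a]. Mahrous and Di Pietro [MD26] also study learners with local information. They lower-bound excess loss relative to a pure equilibrium, by an argument that applies to centralized observers as well. Our bounds concern mixtures and isolate the cost of decentralization.

**Uncoupled Learning.** When actions are observable, Hart and Mansour [HM10] show that Nash equilibria can take exponentially long in the number of players, while correlated equilibria take polynomial time. A stable mixture is analogous to a coarse correlated equilibrium. Our exponential bound for it arises because deployments are private. Signalling through feedback appears in distributed learning [MYP14] and in multiplayer bandits [BP19], where the model guarantees a channel. Here a channel may be absent or one-directional.

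**Borrowed Tools.** Combination locks are standard hard instances in reinforcement learning. Lemma 1 treats several players at once in the manner of Ellipsoid Against Hope [PR08, FP24]. We also use randomly shifted rounding as in [ILPS22], a vertex argument of Shapley–Folkman type, and the joint mixability of Gaussians [WW16].

**Limitations.** The polynomial factors in our upper bounds are large and unoptimized. The protocols assume that learners follow them, and we do not address incentives. As in [FP26b], the hard instances have affine losses and discontinuous maps. The stateful problem for exactly two learners remains open.

## 2 Structural Insights on Multiplayer Stability

### 2.1 Stable Mixtures with a Coordinator

We use the following pathwise guarantee.

**Fact 1** ([FP26b, Lemmas 1 and 4, Appendix B.2]). *Let $\mathcal K\subseteq B_2(0,R)\subset\mathbb R^m$ be a convex body containing a ball of radius $r$, and let $0<\alpha\le GR/2$. A deterministic procedure makes $O(m\log(mGR^2/(r\alpha)))$ adaptive queries $y^k\in\mathcal K$, receives arbitrary replies $b^k$ of norm at most $G$, and returns a probability vector $\lambda$ with $\sum_k\lambda_k\langle b^k,y^k-y\rangle\le\alpha$ for all $y\in\mathcal K$.*

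Applied to $\Theta^n$, this bounds only the sum of the learners' gaps, some of which may be negative. A lifting bounds each gap separately.

**Lemma 1 (Joint cutting planes).** *Let $C\subseteq[n]$ be nonempty and $\alpha\in(0,1/2]$. A deterministic procedure makes at most $K=O(nd\log(nd/\alpha))$ adaptive queries $x^k\in\Theta^C$ and receives arbitrary vectors $(a_i^k)_{i\in C}$, each of norm at most 2. It returns a probability vector $\lambda$ with*
$$\sum_k\lambda_k\langle a_i^k,x_i^k-u\rangle\le\alpha\qquad\text{for all } i\in C,\ u\in\Theta. \tag{2}$$

*Proof.* Let $\mathcal K=\{(p_i,w_i)_{i\in C}:\|w_i\|\le p_i\le1\}$. It lies in $B_2(0,\sqrt{2n})$ and contains a ball of radius $1/3$. When Fact 1 queries $y^k=(p_i,w_i)_i$, query $x_i^k=w_i/p_i$, taking $x_i^k=0$ if $p_i=0$. Reply with
$$b^k=\big(-\langle a_i^k,x_i^k\rangle,\ a_i^k\big)_{i\in C}.$$
Then $\|b^k\|\le\sqrt{8n}$ and $\langle b^k,y^k\rangle=0$. Taking $y$ equal to $(1,u)$ in block $i$ and zero elsewhere gives (2). ∎

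A coordinator can apply the lemma with $C=[n]$, $\alpha=\varepsilon/2$, and gradient estimates accurate to $\varepsilon/4$. This gives (1) in $O(nd\log(nd/\varepsilon))$ rounds.

### 2.2 Stability Can Force a Hidden Combination of Models

We now construct the lock. Fix $m_1,\dots,m_{n-1}\in[d+1]$, let $M=\prod_i m_i$, and fix *secrets* $s_i\in[m_i]$.

If $m_i\ge2$, let $v_{i,1},\dots,v_{i,m_i}\in\mathbb R^d$ be the vertices of a regular simplex centered at the origin. They are unit vectors with sum zero and pairwise inner products $-1/(m_i-1)$. If $m_i=1$, let $v_{i,1}=0$. Let $c_i(x)$ be the first index $j$ maximizing $\langle v_{i,j},x\rangle$. This maximum is always nonnegative.

Define
$$E_0=\Theta^n,\qquad E_i=\{\theta: c_j(\theta_j)=s_j\text{ for all } j\le i\}.$$
Each learner $i<n$ has loss $1+\langle z,\theta_i\rangle$, and $\mathcal D_i(\theta)$ is the point mass at
$$z=\mathbf 1[\theta\in E_{i-1}]\;v_{i,c_i(\theta_i)}.$$
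We specify the last learner in Section 4.

**Proposition 1 (Stable mixtures open the lock).** *If $M\le1/(2\varepsilon)$, then every $\varepsilon$-stable mixture satisfies $\mu(E_{n-1})>1/(2M)\ge\varepsilon$.*

*Proof.* Write $P_i=\mu(E_i)$. Suppose $m_i\ge2$, and compare learner $i$ with $u=v_{i,s_i}$. The quantity $\langle g_i(\theta),\theta_i-u\rangle$ is zero outside $E_{i-1}$. It is at least $1/(m_i-1)$ on $E_{i-1}\setminus E_i$, and at least $-1$ on $E_i$. Hence
$$\varepsilon\ge\frac{P_{i-1}-P_i}{m_i-1}-P_i,\qquad\text{that is,}\qquad P_i+\varepsilon\ge\frac{P_{i-1}+\varepsilon}{m_i}.$$
The last inequality also holds if $m_i=1$, since then $E_i=E_{i-1}$. Starting from $P_0=1$, we obtain $P_{n-1}\ge(1+\varepsilon)/M-\varepsilon>1/(2M)$. ∎

## 3 Uncoordinated Protocols for Finding Stable Mixtures

We give two protocols with a common structure. The *clock protocol* attains the $1/\varepsilon$ bound, and the *grid protocol* attains the $(d+1)^n$ bound.

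### 3.1 Protocol Overview

Set
$$\alpha=\varepsilon/6,\qquad h=\alpha/\sqrt d,\qquad N=\lceil 8n(d+1)/\alpha\rceil .$$
Both protocols follow a timetable fixed in advance. Each step is padded to its maximum length, and overlong messages are truncated. Let $T$ be the total number of rounds and set $\zeta=h/(60ndT)$. The timetable does not depend on $\zeta$. In every round, learner $i$ estimates $g_i$ by averaging $\lceil 8\zeta^{-2}\log(60nT)\rceil$ sample gradients.

**Passes and Schedules.** The set of *slots* is $\Omega=[N]$ in the clock protocol and $\Omega=[d+1]^n$ in the grid protocol. A *schedule* is a map $\sigma_i:\Omega\to\Theta$. A *pass* has one round for each slot $\omega$, in which learner $i$ deploys $\sigma_i(\omega)$.

**Tests.** A *test with sender $j$* consists of two passes whose joint schedules $\tau,\tau'$ agree for all learners other than $j$. The timetable names the sender, and each learner stores its own schedules and estimates. Learner $i\ne j$ *records the edge* $j\to i$ if its two estimates differ by more than $4\zeta$ in some slot.

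**Floods.** To send one bit through an old test, the learners replay one pass of it, with the sender choosing between $\tau_j$ and $\tau_j'$. A learner who recorded an edge at that test examines the responsible slot and selects the nearer of its two stored estimates.

In a *flood*, each learner starts with a message. Every learner sends a table of the messages it knows through every old test of which it is the sender, and this is repeated $n$ times.

**Epochs.** There are $30n^2$ epochs. Within an epoch, the old tests are those of earlier epochs, and $H$ is the graph of edges they recorded. Let $A_i$ be the set of learners with a path to $i$ in $H$, including $i$ itself. The *team* $C_i$ is the strongly connected component of $i$. The *rank* of $i$ is $(|A_i|,\min C_i,i)$, and ranks are ordered lexicographically. Each epoch has three phases.

*Phase I: Forming Teams.* The learners flood their lists of in-neighbors, from which each computes its team and rank. All schedules are reset to the constant 0.

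*Phase II: Taking Turns.* For each pair in $[n]^2$, in lexicographic order, the team $C$ whose ranks begin with that pair takes a turn, if there is one. Its members simulate Lemma 1. For query $x^k$, they deploy $x^k$ throughout one *data pass*, while all other learners follow their current schedules. The members then flood their observations. After the last query, they compute a common *selector* $\kappa:\Omega\to[K]$ and adopt the schedules $\sigma_i(\omega)=x_i^{\kappa(\omega)}$. The messages and selectors are specified in Section 3.3.

*Phase III: Testing.* For each triple $r=(r_1,r_2,j)\in[n]^3$, the learners run a test with sender $j$. In its first pass, learners of rank below $r$ follow $\sigma$ and the rest deploy 0. In its second pass, learners of rank at most $r$ follow $\sigma$ and the rest deploy 0.

The grid protocol runs a further test with sender $j$ for each $(l,j)\in[n]^2$. Here everyone follows $\sigma$, but some learners first replace the digit $\omega_l$ by 1. Learners $1,\dots,j-1$ do so in the first pass, and learners $1,\dots,j$ in the second.

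**Output.** The shared seed selects an epoch uniformly, independently of the run. The output is the law of $\sigma(\omega)$ for that epoch, with $\omega$ distributed as described below. The learners can sample from this mixture without an analyst.

### 3.2 Guarantees

**Theorem 1 (Stabilization without a coordinator).** *There is a bound $P=\mathrm{poly}(n,d,\log(1/\varepsilon))$ such that, on every instance, each of the following holds with probability at least $9/10$.*

1. *The clock protocol outputs an $\varepsilon$-stable mixture in at most $P/\varepsilon$ rounds, and each learner changes its model at most $P$ times.*
2. *The grid protocol outputs an $\varepsilon$-stable mixture in at most $P\cdot(d+1)^n$ rounds.*

*The shorter of the two protocols uses $\mathrm{poly}(n,d,1/\varepsilon)$ samples.*

### 3.3 Analysis

By the vector Hoeffding inequality and a union bound [FP26b, Lemma 3], all estimates are within $\zeta$ of the true gradients with probability at least $29/30$. We work on this event.

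**Communication.** Suppose $i$ recorded an edge at some test. On a replay, its new estimate in the responsible slot is within $2\zeta$ of the correct stored estimate. It is therefore more than $2\zeta$ from the other one, and the bit is decoded correctly.

A flood thus delivers to $i$ exactly the messages of $A_i$. In Phase I, learner $i$ learns the subgraph of $H$ on $A_i$, which determines its team and rank. In Phase II, teammates receive one another's messages and can perform identical computations, breaking ties by a fixed rule.

Conversely, if a test with sender $j\neq i$ does not make $i$ record an edge, then
$$\|g_i(\tau(\omega))-g_i(\tau'(\omega))\|\le6\zeta\qquad\text{for all }\omega. \tag{3}$$

Call an epoch *quiet* if it records no edge outside $H$. Fewer than $n^2$ epochs are not quiet. Let $g_i^k(\omega)$ denote the true gradient of learner $i$ in slot $\omega$ of its team's $k$-th data pass.

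**Lemma 2 (Later teams do no harm).** *In a quiet epoch, the final schedules satisfy $\|g_i(\sigma(\omega))-g_i^{\kappa(\omega)}(\omega)\|\le6n\zeta$ for all $i$ and $\omega$, where $\kappa$ is the selector of $i$'s team.*

*Proof.* Just after that team's turn, the profile scheduled in slot $\omega$ is the one deployed in slot $\omega$ of data pass $\kappa(\omega)$. We reach $\sigma$ by adding the schedules of the later learners one at a time, in order of rank. Each addition is a Phase III test.

If $j\in A_i\setminus C_i$, then $A_j\subsetneq A_i$, so $j$ has an earlier turn. A later learner $j$ therefore lies outside $A_i$, and $j\to i$ is not in $H$. Since the epoch is quiet, (3) applies to each addition. ∎

**Selectors in the Clock Protocol.** Here the output slot is uniform on $[N]$. Call $\omega<N$ a *breakpoint* if the joint schedule differs at $\omega$ and $\omega+1$. We show by induction over turns that team $C$ adds at most $q=|C|(d+1)$ breakpoints. There are then never more than $n(d+1)$.

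After a data pass, member $i$ draws a fresh uniform $U\in[0,1]$. It replaces every coordinate $y$ of every estimate by $h\lfloor y/h+U\rfloor$, obtaining vectors $\tilde g_i^k(\omega)$.

This equals the same rounding of the true coordinate $y^*$, unless $y^*/h+U$ lies within $\zeta/h$ of an integer. Since $y^*$ is determined before $U$, that has probability at most $2\zeta/h$. Over the whole run, the probability of any such exception is at most $2ndT\zeta/h=1/30$. We exclude this event too.

Now $\|\tilde g_i^k(\omega)-g_i^k(\omega)\|\le\alpha$, and $\tilde g_i^k$ changes only at existing breakpoints. The whole sequence can therefore be described in $O(nd^2\log(nd/\varepsilon))$ bits. The members flood these sequences and supply the averages $a_i^k=\frac1N\sum_\omega\tilde g_i^k(\omega)$ to Lemma 1.

**Lemma 3 (Few new breakpoints).** *The team can compute a selector that adds at most $q$ breakpoints and satisfies, for all $i\in C$ and $u\in\Theta$,*
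$$\frac1N\sum_\omega\big\langle\tilde g_i^{\kappa(\omega)}(\omega),\ x_i^{\kappa(\omega)}-u\big\rangle\le2\alpha .$$

*Proof.* Partition $[N]$ into the maximal intervals $I$ on which all the sequences $\tilde g_i^k$ are constant, and let $J$ be their number. The boundaries between them are existing breakpoints. Put
$$V_{I,k}=\big(\tilde g_i^k(I),\ \langle\tilde g_i^k(I),x_i^k\rangle\big)_{i\in C}\in\mathbb R^q .$$
With $\lambda$ from Lemma 1, consider the polytope
$$\pi\ge0,\qquad\sum_k\pi_{I,k}=|I|\ \text{ for all } I,\qquad\sum_{I,k}\pi_{I,k}V_{I,k}=\sum_{I,k}|I|\lambda_kV_{I,k}.$$
It contains $\pi_{I,k}=|I|\lambda_k$. By (2), all its points satisfy
$$\sum_{I,k}\pi_{I,k}\langle\tilde g_i^k(I),x_i^k-u\rangle\le N\alpha. \tag{4}$$

Choose a vertex. It has at most $J+q$ positive entries, and at least one in each row $I$. The rows with several positive entries therefore contain at most $2q$ positive entries in total. All other rows are integral.

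Round each fractional entry up or down, preserving row sums. Each inner product in (4) has magnitude at most 4, so the left side grows by at most $8q\le N\alpha$. Finally, within each interval $I$, assign $\pi_{I,k}$ consecutive slots to query $k$. This splits $J$ intervals into at most $J+q$ pieces. ∎

In a quiet epoch, Lemmas 2 and 3 bound the left side of (1) by
$$2\alpha+2(\alpha+6n\zeta)\le6\alpha=\varepsilon .$$

**Selectors in the Grid Protocol.** Here the selector of team $C$ depends only on the digits $\omega_C$. The team also chooses a distribution $Q_C$ on those digits and floods it at the end of its turn. The output slot has law $\prod_CQ_C$.

Fix $i\in C$ and let $A=A_i\setminus C$. This is a union of earlier teams, so the members of $C$ know the law of $\omega_A$. Let $\bar\omega$ be $\omega$ with all digits outside $A$ replaced by 1. After data pass $k$, learner $i$ averages its estimates of $g_i^k(\bar\omega)$ under that law and rounds the result to $h\mathbb Z^d$. It floods this vector as $a_i^k$. Thus
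$$\|a_i^k-\mathbb E_{\omega_A}g_i^k(\bar\omega)\|\le\alpha+\zeta. \tag{5}$$

Let $\lambda$ come from Lemma 1, and consider the $q$ coordinates of $\sum_k\lambda_k(a_i^k,\langle a_i^k,x_i^k\rangle)_{i\in C}$. Over probability vectors, minimize one of the inner-product coordinates while holding the other $q-1$ coordinates fixed. An optimal vertex has at most $q$ positive entries and still satisfies (2). Rounding it to multiples of $1/N$, with the same sum, raises the bound in (2) to at most $\alpha+4q/N\le2\alpha$.

Since $q\le(d+1)^{|C|}$, the surviving queries can be assigned distinct values of $\omega_C$. This defines $Q_C$, which has a description of polynomial length. It also defines $\kappa$, with unused values of $\omega_C$ mapped to the first query.

Suppose now that the epoch is quiet, and take a digit $l\notin A_i$. In test $(l,j)$, the two joint schedules coincide unless $j$ belongs to $l$'s team. In that case $j\notin A_i$, so (3) applies. Chaining these tests over $j$ shows that, at any slot, replacing $\omega_l$ by 1 changes $g_i(\sigma(\omega))$ by at most $6n\zeta$.

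Replace all digits outside $A_i$ in this way and then apply Lemma 2. Since $g_i^k$ does not depend on $\omega_C$,
$$\big\|g_i(\sigma(\omega))-g_i^{\kappa(\omega)}(\bar\omega)\big\|\le12n^2\zeta .$$
The digits $\omega_A$ and $\omega_C$ are independent. Conditioning on $\omega_C$ and using (5) therefore bounds the left side of (1) by
$$2\alpha+2(\alpha+13n^2\zeta)\le6\alpha=\varepsilon,$$
where we used $T\ge30n^2$ to bound $\zeta$.

**Putting the Pieces Together.**

*Proof of Theorem 1.* Inaccurate estimates, exceptional rounding, and the selection of a non-quiet epoch each have probability at most $1/30$. Outside these events, we have shown (1).

There are $O(n^5)$ tests in total, so a flood of $B$-bit messages takes $O(n^7B)$ passes. There are $O(n^4K)$ data passes and floods, and $B=\mathrm{poly}(n,d,\log(1/\varepsilon))$. The number of passes is thus polynomial in the same parameters, and each pass takes $|\Omega|$ rounds. In the clock protocol, a learner changes its model at most $n(d+1)+1$ times per pass. The sample bound follows from the choice of $\zeta$. ∎

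## 4 Deployment Lower Bounds

### 4.1 Fixed Distribution Maps

We now show that the better of the two protocols is optimal up to its polynomial overhead.

**Theorem 2 (Lower bound without a coordinator).** *For all $n\ge2$, $d\ge1$ and $\varepsilon\le1/2$,*
$$T^\star(n,d,\varepsilon)\ge\tfrac15\min\{(d+1)^{n-1},1/\varepsilon\}.$$
*Moreover, there is a universal $c>0$ such that, if $d\ge2$ and $\varepsilon\le c(d+1)^{-2n}$,*
$$T^\star(n,d,\varepsilon)\ge c\,(d+1)^{n-1}\,d\log(1/\varepsilon).$$
*Both bounds hold for affine losses and point-mass distributions, even if each learner $i$ also sees the models and data of learners $1,\dots,i-1$.*

*Proof.* Use the lock of Section 2.2, with independent uniform secrets and $M\le1/(2\varepsilon)$. Consider a successful protocol with $T$ rounds, and call round $t$ a *hit* if its profile $\theta^t$ lies in $E_{n-1}$.

Fix the seed. For $i<n$, the data of learners $1,\dots,i$ depends only on their models and on $s_1,\dots,s_{i-1}$. By induction on time, their entire trajectories are functions of $s_1,\dots,s_{i-1}$. Given those secrets, the event $\theta^t\in E_{i-1}$ is determined, while $c_i(\theta_i^t)=s_i$ has probability $1/m_i$. Hence
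$$\Pr[\text{round } t\text{ is a hit}]=1/M\qquad\text{for every } t. \tag{6}$$

*The first bound.* Draw a uniform sign $b$. Give learner $n$ the loss $1+\langle z,\theta_n\rangle$ and the data $z=b\,\mathbf 1[\theta\in E_{n-1}]\,e_1$, where $e_1$ is the first basis vector. Its gap under $\mu$ is
$$\mathbb E_{\theta\sim\mu}\big[\mathbf 1[\theta\in E_{n-1}]\,(1+b\langle e_1,\theta_n\rangle)\big].$$
The gaps for the two signs sum to $2\mu(E_{n-1})$. By Proposition 1, no mixture is $\varepsilon$-stable for both signs.

Whether a hit occurs does not depend on $b$. If none occurs, nothing the analyst sees depends on $b$. By (6), the success probability is at most $\frac12+\frac{T}{2M}$, so $T\ge4M/5$.

It remains to choose $M$. Let $X=\min\{(d+1)^{n-1},1/(2\varepsilon)\}$, and let $k$ be the largest integer with $(d+1)^k\le X$. Set the first $k$ of the $m_i$ to $d+1$. If $k<n-1$, set the next to $\lfloor X/(d+1)^k\rfloor$ and the rest to 1. Then $X/2\le M\le X$, which gives the first bound.

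*The second bound.* We use [FP26b, Theorem 4], which rests on [BGP17]. Its hard instances have point-mass data $(a,v)$ with $\|v\|\le1$ and loss $1+\langle v,\theta\rangle$. For $d\ge2$ and $\eta\le c_2/d$, a single learner needs $c_1\min\{\eta^{-2},d\log(1/\eta)\}$ deployments to find an $\eta$-stable mixture with probability $2/3$ on all of them.

Take $M=(d+1)^{n-1}$. Let learner $n$ face such an instance when $\theta\in E_{n-1}$, and receive $(0,0)$ otherwise.

A single learner can simulate the whole protocol by drawing the secrets itself and making a real deployment only on hits. It gives up if it would need more than $5T/M$ deployments. By (6) and Markov's inequality, this has probability at most $1/5$. Otherwise it outputs the law of $\theta_n$ under $\mu$, conditioned on $E_{n-1}$.

If $\mu$ is $\varepsilon$-stable, Proposition 1 shows that this output has gap at most $\varepsilon/\mu(E_{n-1})\le2M\varepsilon$. For small enough $c$, we have $2M\varepsilon\le\sqrt\varepsilon\le\min\{1,c_2\}/d$. The simulation succeeds with probability at least $7/10$, so
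$$5T/M\ \ge\ c_1\min\{1/\varepsilon,\tfrac d2\log(1/\varepsilon)\}=\tfrac{c_1}{2}\,d\log(1/\varepsilon).\qquad∎$$

### 4.2 Stateful Environments

In a *stateful* instance, the distribution $\mathcal D_i^t$ in round $t$ may depend on the whole history $\theta^1,\dots,\theta^t$. A profile no longer has a distribution of its own, so the analyst outputs a probability vector $\lambda$ over rounds. It is $\varepsilon$-stable if
$$\sum_t\lambda_t\,\mathbb E_{z\sim\mathcal D_i^t}\big[\ell_i(z;\theta_i^t)-\ell_i(z;u)\big]\le\varepsilon\qquad\text{for all } i \text{ and } u.$$
Independent no-regret learners achieve this in $O(1/\varepsilon^2)$ rounds with uniform weights [FP26a]. A coordinator needs only $O(nd\log(nd/\varepsilon))$ rounds, because Lemma 1 allows arbitrary replies.

**Theorem 3 (Stateful lower bound).** *Let $n=3$ and $1\le T\le\min\{e^{d/200}/16,\ 1/(3600\varepsilon^2)\}$. For every uncoordinated $T$-round protocol there is a stateful instance, with affine losses and point-mass distributions, on which with probability at least $1/2$ no weighting of the rounds is $\varepsilon$-stable.*

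*Proof.* Let $\eta=6\varepsilon$, so that $T\eta^2\le1/100$. Draw $u_1,u_2,u_3$ independently and uniformly from $\{\pm d^{-1/2}\}^d$. All losses are $1+\langle z,\theta_i\rangle$.

*The environment.* In each round, write $\Delta_i=\theta_i-u_i$, and draw fresh independent vectors $W\sim\mathcal N(0,I_2/d)$ and $W_1,W_2,W_3\sim\mathcal N(0,I_d/d)$.

Suppose the three lengths $\|\Delta_i\|$ are positive and satisfy the triangle inequalities. Choose unit vectors $\nu_i\in\mathbb R^2$, as functions of these lengths, with $\sum_i\|\Delta_i\|\nu_i=0$. Obtain $\xi_i$ from $W_i$ by replacing its component along $\Delta_i/\|\Delta_i\|$ with $\langle\nu_i,W\rangle$. Then
$$\sum_i\langle\xi_i,\Delta_i\rangle=0. \tag{7}$$
If the lengths do not meet this condition, set $\xi_i=W_i$. In both cases put $y_i=\xi_i-\eta u_i$, and give learner $i$ the projection of $y_i/4$ onto $\Theta$.

*Each learner learns little.* Given the past and the vectors $u_j$, each $\xi_i$ has law $\mathcal N(0,I_d/d)$. Given the seed and $u_i$, the vectors $y_i^1,\dots,y_i^T$ are therefore independent with law $\mathcal N(-\eta u_i,I_d/d)$. The model $\theta_i^t$ is a function of these vectors and the seed.

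Let $\Pr_0$ be the law under which these vectors have mean zero instead. Under $\Pr_0$, the model $\theta_i^t$ is independent of $u_i$, so Hoeffding's inequality gives
$$\Pr\nolimits_0\big[|\langle\theta_i^t,u_i\rangle|>1/5\big]\le2e^{-d/50}.$$
The likelihood ratio of the true law to $\Pr_0$ has second moment $e^{T\eta^2d}\le e^{d/100}$ under $\Pr_0$. By Cauchy–Schwarz, the true probability of the same event is at most $\sqrt2\,e^{-d/200}$.

Gaussian concentration also gives $\Pr[\|\xi_i^t\|>3]\le e^{-2d}$. By a union bound, with probability at least $1-8Te^{-d/200}\ge1/2$,
$$|\langle\theta_i^t,u_i\rangle|\le1/5\quad\text{and}\quad\|\xi_i^t\|\le3\qquad\text{for all } i,t.$$

*No weighting is stable.* On this event $\|y_i^t\|\le4$, so the projection is never active. Also $4/5\le\|\Delta_i^t\|\le\sqrt{12/5}<8/5$, so the triangle inequalities and (7) hold in every round. Consequently, for every $t$,
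$$\sum_{i=1}^3\langle y_i^t/4,\ \theta_i^t-u_i\rangle=\frac\eta4\sum_{i=1}^3\big(1-\langle u_i,\theta_i^t\rangle\big)\ge\frac{3\eta}5>3\varepsilon .$$
Averaging with any weights $\lambda$ shows that some learner has gap greater than $\varepsilon$.

Fixing the $u_i$ and all the Gaussian vectors fixes a stateful instance. By averaging, one such instance has the stated failure probability. ∎
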